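# Irreducibly Divisive Experiments: Dilating Several Events at Once

Claude

*Autonomous unpublished manuscript*

*Abstract.* In the standard models of imprecise probability, an experiment that strictly dilates one event can be coarsened to a two-outcome experiment that still does so. We ask how many outcomes must be kept when several events are dilated together. For $k\ge2$ events and ε-contamination models with $\varepsilon\le1/2$, the worst case is of order $k/\varepsilon$. For total variation models it is bounded independently of the radius. We determine it, for every family of events on a finite space, up to a factor exponential in the dimension of the family. Over all radii, the worst case is $k^{k/2}2^{O(k)}$ for $k$ logically independent events and $r^r2^{O(r)}$ for all nontrivial events on $r$ hypotheses. The same argument determines, to the same precision and for every norm, the length of the longest minimal sequence of vectors in the unit ball whose sum lies in the ball.

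**1. Introduction.** Shared evidence is supposed to bring opinions together. Seidenfeld and Wasserman (1993) showed that a single experiment may do the opposite: whatever its outcome, the range of probabilities for an event grows at both ends. This is *dilation*. One would like to know whether it can depend on the fine detail of an experiment.

Herron, Seidenfeld, and Wasserman (1997), hereafter HSW, gave reasons to think that it cannot. They considered the ε-contamination, atomic and fixed marginals models, and total variation models away from the boundary of the simplex. In each, the outcomes of a dilating experiment can be pooled into two groups so that the event is still dilated. Pelessoni and Vicig (2022) study this *coarsening property* for a larger class of neighborhood models.

These results concern one event. But investigators who share an experiment usually care about several, and a pooling that works for one event may fail for another. If an experiment dilates a whole family of events, how many of its outcomes are needed to preserve the effect? This question seems not to have been considered. (Stewart and Nielsen (2022) also look beyond a single event, but they study growth in the diameter of a set of probabilities.)

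Let $\Theta$ be a finite set of hypotheses and $\mathcal A$ a nonempty family of nonempty proper subsets of $\Theta$. An experiment with $n$ outcomes is represented by $\Omega=\Theta\times\{1,\dots,n\}$ and the partition $\mathcal B$ with cells $B_i=\Theta\times\{i\}$. We identify $A\subset\Theta$ with $A\times\{1,\dots,n\}$. A model is a set $M$ of probabilities on $\Omega$, with envelopes $\underline P$ and $\overline P$. We always assume that $\underline P(B_i)>0$ for every $i$. Conditional envelopes are obtained by conditioning each member of $M$.

A union of cells $B$ *dilates* $A$ if

$$\underline P(A|B)<\underline P(A)\le\overline P(A)<\overline P(A|B).$$

Thus dilation always means strict dilation here. A partition dilates $\mathcal A$ if each of its cells dilates each $A\in\mathcal A$. When $\mathcal B$ dilates $\mathcal A$, its *coarsening number* is the least number of cells in a coarsening of $\mathcal B$, possibly $\mathcal B$ itself, that dilates $\mathcal A$. This number is at least 2, and the coarsening property says that for one event it equals 2.

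EXAMPLE: Let $P$ make three outcomes equally likely. Give $A_1$ the conditional probabilities $(.65,.5,.35)$ and $A_2$ the conditional probabilities $(.5,.65,.35)$. Let $M$ consist of all probabilities within total variation distance $.1$ of $P$. Both events start with the interval $[.4,.6]$. After any outcome each has the interval $[.35,.95]$, $[.2,.8]$ or $[.05,.65]$, so both are dilated. If any two outcomes are pooled, one of the events receives $[.425,.725]$ or $[.275,.575]$. The coarsening number is therefore 3.

We begin, as HSW do, with the ε-contamination model $M=\{(1-\varepsilon)P+\varepsilon Q: Q\text{ any probability}\}$, where $0<\varepsilon<1$. In this model $B$ dilates $A$ if and only if

$$P(CB^c)>(1-\varepsilon)P(C)P(B^c)\quad\text{for }C=A\text{ and }C=A^c. \tag{1}$$

This is a rearrangement of their Proposition 1.

PROPOSITION 1: *Let $k\ge2$ and $0<\varepsilon\le1/2$. The largest coarsening number, over all families of $k$ events and all ε-contamination models, lies between $k/(20\varepsilon)$ and $4k/\varepsilon+1$.*

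So with two events there is no bound independent of $\varepsilon$. The same is then true of atomic models, which include the ε-contamination models.

The total variation model behaves differently. Each family $\mathcal A$ has a bound that is valid for all radii, and its size is governed by a convex body attached to $\mathcal A$. This is our main result, stated in §2. It rests on results about sums of vectors in a normed space, given in §3. In §4 we evaluate the bound for particular families, and §5 contains concluding remarks. All proofs are in the Appendix. We write $f\asymp g$ when $f/g$ lies between two positive absolute constants.

**2. The Total Variation Model.** Fix a probability $P$ on $\Omega$ and $\varepsilon>0$, and let $M=\{Q:\max_E|Q(E)-P(E)|\le\varepsilon\}$. Our standing assumption now says that $P(B_i)>\varepsilon$ for all $i$. Write $\operatorname{cov}(A,B)=P(AB)-P(A)P(B)$.

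*2.1 A Criterion for Dilation.* In our setting the four cases of Lemma 3.2 of HSW can be written as one.

LEMMA 2.1: *A nonempty union of cells $B$ dilates $A$ if and only if $\varepsilon<P(A)<1-\varepsilon$ and $|\operatorname{cov}(A,B)|<\varepsilon P(B^c)$.*

To treat all the events together, let

$$L=\{(m(A))_{A\in\mathcal A}: m\text{ a signed measure on }\Theta,\ m(\Theta)=0\},$$

with the norm $\|x\|=\max_A|x_A|$. Let $K_{\mathcal A}$ be the closed unit ball of $L$. We call $d=\dim L$ the *dimension* of $\mathcal A$. It is one less than the dimension of the span of the constant function and the indicators of the events.

Put $v(B)=(\operatorname{cov}(A,B)/\varepsilon)_{A\in\mathcal A}$. Then $v(B)\in L$, $v$ is additive, and $v(\Omega)=0$. Provided $\varepsilon<P(A)<1-\varepsilon$ for all $A\in\mathcal A$,

$$B\text{ dilates every }A\in\mathcal A\iff \|v(B)\|<1-P(B). \tag{2}$$

*2.2 Coarsening in the Total Variation Model.* For the closed unit ball $K$ of any norm on a $d$-dimensional space, define

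$$D(K)=\max_{u_1,\dots,u_d\in K}|\det(u_1,\dots,u_d)|,\qquad \Gamma(K)=\frac{D(K)}{\operatorname{vol}K}.$$

The ratio $\Gamma(K)$ does not depend on the choice of coordinates. Let $N(\mathcal A)$ be the supremum of the coarsening number over all $n$, $P$ and $\varepsilon$ for which $\mathcal B$ dilates $\mathcal A$.

THEOREM 2.2: *For every family $\mathcal A$ of dimension $d$,*

$$\frac{\Gamma(K_{\mathcal A})}{6000\,d^4}\ \le\ N(\mathcal A)\ \le\ 8\cdot1200^d\,\Gamma(K_{\mathcal A}).$$

*In particular, $N(\mathcal A)^{1/d}\asymp\Gamma(K_{\mathcal A})^{1/d}$.*

We shall see that $\Gamma^{1/d}$ ranges from order $\sqrt d$ to order $d$. The theorem therefore identifies the superexponential part of the growth for every family. We have not tried to optimize the constants.

The upper bound also explains Proposition 1. For a fixed family, the coarsening number under ε-contamination can be unbounded only if some event becomes nearly impossible or nearly certain under $P$.

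PROPOSITION 2.3: *Suppose that an ε-contamination model has $\eta\le P(A)\le1-\eta$ for all $A\in\mathcal A$, where $\eta>0$. Then every partition that dilates $\mathcal A$ has coarsening number at most $8(1200/\eta)^d\,\Gamma(K_{\mathcal A})$.*

**3. Vectors in a Ball.** In this section $K$ is the closed unit ball of an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$, and $\Gamma=\Gamma(K)$. For a list of vectors $x_i$ we write $x(S)=\sum_{i\in S}x_i$.

Criterion (2) is a weighted version of a problem from integer programming. Call a sequence of at least two vectors in $K$ *minimal* if its sum lies in $K$, but no proper subsequence with at least two terms has its sum in $K$. Let $\tau(K)$ be the greatest length of a minimal sequence.

For the cube $[-1,1]^d$, Buchin, Matoušek, Moser, and Pálvölgyi (2012) proved that $\tau<4(2d)^d$. Using the ill-conditioned matrices of Alon and Vũ (1997), they also proved that $\tau\ge(cd)^{d/2}$ when $d$ is a power of 2. They conjectured that the lower bound is close to the truth, and noted that this would follow from a square-root bound in the Steinitz rearrangement lemma. The following result covers every norm.

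THEOREM 3.1: *For every $K$, $\ \Gamma/(12d^2)\le\tau(K)\le8\cdot1200^d\,\Gamma$.*

The upper bound combines their pigeonhole argument with recent progress in vector balancing. We use a theorem of Kulkarni, Reis, and Rothvoss (2024) and the rearrangement device of Chobanyan (1994). The Euclidean Steinitz theorem of OpenAI (2026) would serve equally well. Kuhlmann, Oertel, and Wengiel (2026) make a similar volume count for zero-sum sequences in integer cubes.

The main new step is the lower bound. It needs no special matrices and matches the upper bound in every normed space. It follows the multiples of a random vector modulo a lattice, in the manner of the Minkowski–Hlawka theorem. We record the lemmas behind Theorems 2.2 and 3.1.

LEMMA 3.2: *If the Euclidean unit ball is the ellipsoid of least volume containing $K$, then $D(K)\ge e^{-d/2}$. For every $K$, $\ (d/50)^{d/2}\le\Gamma\le d!/2^d$.*

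LEMMA 3.3: *Let $0<\eta\le1$ and let $x_1,\dots,x_n\in K$ have sum zero. If $n>8(1200/\eta)^d\,\Gamma$, there are disjoint index sets $S$ and $S'$, each with at least two elements, such that $\|x(S)\|<\eta/2$ and $\|x(S')\|<\eta/2$.*

LEMMA 3.4: *There are integers $q$ and $n$ with $\max\{2d^2,\Gamma/6\}<q<n\le12d^32^d\,\Gamma$, and vectors $w_1,\dots,w_n\in K$ with sum zero, with the following properties. Call the indices $1,\dots,q$ marked. For every nonempty $T\subset\{1,\dots,n-1\}$:*

*(a) $\|w(T)\|>1/(100d)$.*

*(b) If $\|w(T)\|\le1$ and $T\ne\{1,\dots,n-1\}$, then $T$ contains at most $2d^2$ marked indices and $|T|\le5d^3$.*

LEMMA 3.5: *Suppose that $\Gamma>6000d^4$. There are $n\le12d^32^d\,\Gamma$ vectors $x_i$ with sum zero such that:*

*(a) $\|x_i\|<1-1/n$ for every $i$.*

*(b) Every partition of $\{1,\dots,n\}$ into sets $S$ with $\|x(S)\|<1-|S|/n$ has at least $\Gamma/(12d^2)$ members.*

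**4. Particular Families of Events.** By Lemma 3.2, $N(\mathcal A)^{1/d}$ always lies between constant multiples of $\sqrt d$ and $d$. Both extremes occur.

COROLLARY 4.1: *Let $\mathcal A$ consist of $k$ events whose indicators, together with the constant function, are linearly independent. Then $N(\mathcal A)^{1/k}\asymp\sqrt k$.*

This covers $k$ logically independent events, $k$ strictly nested events, and $k$ disjoint events that do not exhaust $\Theta$.

Next we fix the hypotheses and admit longer and longer disjunctions of them. The dimension stays the same, but the answer changes.

COROLLARY 4.2: *Let $|\Theta|=d+1$ and $1\le s\le d$. Let $\mathcal A_s$ consist of all nonempty sets of at most $s$ hypotheses. Then*

$$N(\mathcal A_s)^{1/d}\asymp\max\{s,\sqrt d\}.$$

Disjunctions of up to $\sqrt d$ hypotheses thus leave the order of $N^{1/d}$ unchanged, and longer ones raise it. An experiment that dilates every nontrivial event may need $d^{\,d}2^{O(d)}$ outcomes to do so.

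Large coarsening numbers require a small radius, since a partition with $P(B_i)>\varepsilon$ has fewer than $1/\varepsilon$ cells. For logically independent events, this is the only further restriction on the logarithmic scale. Let $N(k,\varepsilon)$ be the largest coarsening number for the $k$ coordinate events of $\Theta=\{0,1\}^k$ in total variation models of radius $\varepsilon$.

COROLLARY 4.3: *As $k\to\infty$ and $\varepsilon\to0$, at any relative rate,*

$$\log N(k,\varepsilon)=(1+o(1))\min\left\{\log\frac1\varepsilon,\ \frac k2\log k\right\}.$$

**5. Concluding Remarks.**

*5.1 Summary.* In both models studied here, the reduction of dilation to binary experiments fails as soon as two events are considered. Beyond that point the two models, which have similar criteria for one event, part company.

(1) Under ε-contamination with $\varepsilon\le1/2$, the worst case for $k\ge2$ events grows linearly in $k$ and in $1/\varepsilon$.

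(2) Under total variation, each family has a bound independent of $\varepsilon$. Up to a factor exponential in the dimension, it is the ratio of the largest determinant to the volume of $K_{\mathcal A}$.

*5.2 Open questions.* Our bounds leave an exponential gap. Does $N(\mathcal A)^{1/k}/\sqrt k$ converge for $k$ logically independent events? We also do not know the exact value of $N(\mathcal A)$ for two such events.

Theorem 2.2 uses the symmetry of (2) under $v\mapsto-v$. For ε-contamination with a fixed prior on $\Theta$ the corresponding body is usually asymmetric, and Proposition 2.3 gives only an upper bound. It would be interesting to find the quantity that replaces $\Gamma$ there.

## APPENDIX: Proofs of Results

The results of §3 are proved before Theorem 2.2, which depends on them.

PROOF OF PROPOSITION 1:

*Upper bound.* Take a dilating coarsening with the least possible number $n$ of cells, and assume $n\ge3$. Let $C$ range over the $k$ events and their complements. By (1), each $C$ has positive probability. For a cell $B$ put $f(B)=\max_C P(B|C)$, so that $\sum_Bf(B)\le2k$.

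Suppose that two cells have $f<\varepsilon/2$. Their union $U$ satisfies $P(U^c|C)>1-\varepsilon\ge(1-\varepsilon)P(U^c)$ for every $C$. By (1) the two cells could be merged, contrary to minimality. Hence $(n-1)\varepsilon/2\le2k$.

*Lower bound.* Let $g=\lceil1/\varepsilon\rceil-1$, so that $g\varepsilon<1$ and $g\ge1/(2\varepsilon)$. Take $\ell=(k-1)g$ *light* outcomes, divided into groups $G_1,\dots,G_{k-1}$ of size $g$, and two further outcomes $*$ and $0$. Give each light outcome probability $\rho$, give $*$ probability $\ell\rho$, and give $0$ probability $1-2\ell\rho$. Here $\rho>0$ is sufficiently small.

Let $A_1,\dots,A_k$ be the coordinate events of $\{0,1\}^k$, conditionally independent given the outcome. We identify a set of outcomes with the union of its cells.

For $j<k$, define a probability $\mu_j$ on the outcomes as follows. Put $\mu_j(i)=\varepsilon$ for $i\in G_j$ and $\mu_j(i)=2P(B_i)$ for all other $i\ne0$. Place the remaining mass, which is positive for small $\rho$, on $0$. Set $P(A_jB_i)=(\varepsilon\rho/2)\mu_j(i)$.

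Then $P(A_j|B_i)\le\varepsilon/2$ for all $i$, so (1) holds for $C=A_j^c$ whenever $B\neq\Omega$. For $C=A_j$, condition (1) on a set $S$ of outcomes reads

$$\phi_j(S):=\mu_j(S)-(1-\varepsilon)P(S)<\varepsilon .$$

Every single outcome satisfies this when $\rho$ is small:

- For $i\in G_j$, we have $\phi_j(i)=\varepsilon-(1-\varepsilon)\rho$.
- For the other $i\ne0$, we have $\phi_j(i)=(1+\varepsilon)P(B_i)$.
- For $i=0$, the condition is $\mu_j(B_0^c)>(1-\varepsilon)2\ell\rho$, and the left side is at least $\varepsilon$.

Moreover $\phi_j(i)\ge\rho$ for all $i\ne0$. So if $S$ omits $0$ and contains a member of $G_j$ and some other outcome, then $\phi_j(S)>\varepsilon$. It follows that, in any dilating coarsening, a light outcome that is not pooled with $0$ is a cell by itself.

Finally, let $P(A_k|B_i)$ be $1/8$ for light $i$, $7/8$ for $*$, and $1/2$ for $0$. Then $P(A_k)=1/2$, and (1) reads $|P(A_k|B^c)-1/2|<\varepsilon/2$. This holds exactly for $B_0$, where the left side vanishes, and for every other cell when $\rho$ is small. So $\mathcal B$ dilates all $k$ events.

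In a dilating coarsening, let $T$ be the complement of the cell containing $0$. Then $*\in T$, since otherwise $P(A_k|T)=1/8$. If $T$ contains $t\ell$ light outcomes, then

$$P(A_k|T)-\frac12=\frac38\cdot\frac{1-t}{1+t}<\frac\varepsilon2\le\frac14,$$

and so $t>1/5$. The coarsening has more than $\ell/5\ge k/(20\varepsilon)$ cells. □

PROOF OF LEMMA 2.1:

Put $c=\min\{1,(P(AB)+\varepsilon)/P(B)\}$. The values of the function $1_{AB}-c1_B$ lie in an interval of length 1. Hence, if $c<1$, every $Q\in M$ satisfies

$$Q(AB)-cQ(B)\le P(AB)-cP(B)+\varepsilon=0 .$$

Thus $\overline P(A|B)\le c$. Equality is attained by moving mass $\min\{\varepsilon,P(A^cB)\}$ from $A^cB$ to a point of $AB$. Taking $B=\Omega$ gives $\overline P(A)=\min\{1,P(A)+\varepsilon\}$.

Therefore $\overline P(A|B)>\overline P(A)$ if and only if $P(A)+\varepsilon<1$ and $P(AB)+\varepsilon>(P(A)+\varepsilon)P(B)$. The last inequality says that $\operatorname{cov}(A,B)>-\varepsilon P(B^c)$. Applying the same argument to $A^c$ finishes the proof. □

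PROOF OF LEMMA 3.2:

Suppose that the Euclidean unit ball is the ellipsoid of least volume containing $K$. By the theorem of John (1948), there are Euclidean unit vectors $u_i\in K$ and numbers $c_i>0$ with $\sum c_iu_iu_i^{\mathsf T}=I$. Taking traces gives $\sum c_i=d$. By the Cauchy–Binet formula,

$$1=\sum_{|J|=d}\Big(\prod_{i\in J}c_i\Big)\det(u_i:i\in J)^2\le\frac{d^d}{d!}D(K)^2\le e^dD(K)^2 .$$

The Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$. So $\Gamma\ge(d/(2\pi e^2))^{d/2}\ge(d/50)^{d/2}$. A linear change of coordinates puts any $K$ in this position.

For the other bound, let $u_1,\dots,u_d\in K$ attain $D(K)$. Then $K$ contains the convex hull of the points $\pm u_j$, whose volume is $2^dD(K)/d!$. □

PROOF OF LEMMA 3.3:

Choose coordinates as in Lemma 3.2, and write $|\cdot|$ for the Euclidean norm. Order the vectors so that their partial sums $s_t$ minimize $\Phi=\sum_{t=1}^n|s_t|$. We first show that $\Phi\le10n\sqrt d$.

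Theorem 1 of Kulkarni, Reis, and Rothvoss (2024) says the following. For any $x_1,\dots,x_n$ in the Euclidean unit ball there are random signs $\sigma_i=\pm1$ such that the sums $y_t=\sum_{i\le t}\sigma_ix_i$ satisfy $\mathbb E\exp(\langle y_t,u\rangle^2/100)\le2$ for every $t$ and every Euclidean unit vector $u$. Jensen's inequality gives $\mathbb E|y_t|^2\le100d$. So we may fix signs with $\sum_t|y_t|\le10n\sqrt d$.

Form a new order by listing the vectors with sign $+$ in their present order, followed by those with sign $-$ in reverse order. If $\sigma_t=+1$, the new partial sum ending with $x_t$ is $(s_t+y_t)/2$. If $\sigma_t=-1$, the new partial sum ending just before $x_t$ is $-(s_t-y_t)/2$, because the total is zero. Every new partial sum of length $1,\dots,n-1$ occurs among these $n$ vectors, and the one of length $n$ is zero. By minimality, $\Phi\le(\Phi+\sum_t|y_t|)/2$, which proves the claim.

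Consequently at least $n/2$ indices $t$ have $|s_t|\le20\sqrt d$. Among these points $s_t$, choose a maximal set whose mutual $\|\cdot\|$-distances are at least $\eta/4$, and let $m$ be its size. The translates of $(\eta/8)K$ centered at the chosen points have disjoint interiors. They lie in the Euclidean ball of radius $21\sqrt d$. By Lemma 3.2,

$$m\le\frac{(168\sqrt{2\pi e}/\eta)^d}{\operatorname{vol}K}\le\Big(\frac{168\,e\sqrt{2\pi}}{\eta}\Big)^d\Gamma\le\Big(\frac{1200}\eta\Big)^d\Gamma .$$

Since $n/2>4m$, there are indices $t_1<\dots<t_5$ whose partial sums are all at distance less than $\eta/4$ from the same chosen point. Take $S=\{t_1+1,\dots,t_3\}$ and $S'=\{t_3+1,\dots,t_5\}$. □

PROOF OF LEMMA 3.4:

Choose $d$ vectors in $K$ attaining $D(K)$, and take them as the coordinate basis $e_1,\dots,e_d$. (This is an Auerbach basis.) Replacing $e_j$ by any $y\in K$ cannot increase the absolute determinant, so $|y_j|\le1$. Hence

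$$\|y\|_\infty\le\|y\|\le\|y\|_1\quad\text{for all }y. \tag{3}$$

Put $V=\operatorname{vol}K$, so that $V=1/\Gamma$ and $V\le2^d$. Also put $h=2d^2$, $\delta=1/(100d)$ and $R=3d^22^d/V$.

*Step 1: a random vector.* Let $x$ be uniformly distributed in $K$. Let $m\ge1$ be an integer and $0<\lambda\le1$. For each $z\in\mathbb Z^d$, the event $mx\in z+\lambda K$ has probability at most $(\lambda/m)^d$, and it can occur only if $z\in(m+1)K$. By (3), the unit cubes centered at such points $z$ lie in $(m+1+d/2)K$. So there are at most $V(m+1+d/2)^d$ of them, and

$$\Pr(mx\in\mathbb Z^d+\lambda K)\le V\lambda^d\Big(1+\frac{1+d/2}{m}\Big)^d. \tag{4}$$

For $\lambda=1$ and $m>h$, the right side of (4) is at most $e^{3/4}V<3V$. Summing over $h<m\le1/(6V)$ gives at most $1/2$.

For $\lambda=\delta$ and any $m\ge1$, the right side is at most $V(3d\delta)^d$. Summing over $m\le R$ gives at most $3d^2(0.06)^d\le0.18$.

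We may therefore fix $x\in K$ such that

$$mx\notin\mathbb Z^d+K\quad\text{for }h<m\le\Gamma/6, \tag{5}$$

$$mx\notin\mathbb Z^d+\delta K\quad\text{for }1\le m\le R. \tag{6}$$

*Step 2: the first return.* By (3), the interior of $K/2$ maps injectively into the torus $\mathbb R^d/\mathbb Z^d$, where it has volume $V/2^d$. Consider its translates by $j(h+1)x$ for $0\le j\le\lfloor2^d/V\rfloor$. Their total volume exceeds 1, so two of them overlap. Hence $mx\in\mathbb Z^d+K$ for some $m$ with $h<m\le(h+1)2^d/V\le R$.

Let $q$ be the least integer $m>h$ with $mx\in\mathbb Z^d+K$. Then $q\le R$, and $q>\Gamma/6$ by (5). Among the $b\in\mathbb Z^d$ with $\|qx-b\|\le1$, choose one that minimizes $\|b\|_1$.

*Step 3: the list.* Let $w_1=\dots=w_q=x$. Follow these by $|b_j|$ copies of $-\operatorname{sign}(b_j)e_j$ for each $j$, and end with $w_n=b-qx$. All these vectors lie in $K$, and their sum is zero. Since $\|b\|_\infty\le\|b\|\le q+1$,

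$$n=q+\|b\|_1+1\le(d+1)(q+1)\le4dR=12d^32^d\,\Gamma .$$

Let $T\subset\{1,\dots,n-1\}$ be nonempty, with $m$ marked indices. Then $w(T)=mx-z$, where each $z_j$ is an integer between $0$ and $b_j$, and $|T|=m+\|z\|_1$.

If $m\ge1$, then (a) follows from (6). If $m=0$, then $z\ne0$, and (a) follows from (3).

For (b), suppose that $\|mx-z\|\le1$. By the definition of $q$, either $m\le h$ or $m=q$. If $m=q$, the choice of $b$ forces $z=b$, so $T=\{1,\dots,n-1\}$. Otherwise $\|z\|_\infty\le\|z\|\le m+1\le h+1$, and $|T|\le h+d(h+1)\le5d^3$. □

PROOF OF LEMMA 3.5:

Take the vectors of Lemma 3.4 and put $x_i=(1-3/(2n))w_i$. Their sum is zero and (a) holds. Note that $n>\Gamma/6>1000d^4$.

We claim that a set $S$ with $\|x(S)\|<1-|S|/n$ contains at most $2d^2$ marked indices. Suppose that it contains more. Then $2\le|S|\le n-1$, and

$$\|w(S^c)\|=\|w(S)\|<\frac{|S^c|}{n-3/2}\le\min\Big\{1,\frac{2|S^c|}{n}\Big\}. \tag{7}$$

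If $n\notin S$, then Lemma 3.4(b) forces $S=\{1,\dots,n-1\}$, so $|S^c|=1$. If $n\in S$, then $S^c$ is a nonempty subset of $\{1,\dots,n-1\}$ that omits some marked index. Lemma 3.4(b) then gives $|S^c|\le5d^3$.

In either case, (7) shows that both norms are less than $10d^3/n<1/(100d)$. This contradicts Lemma 3.4(a), applied to whichever of $S$ and $S^c$ omits $n$. The claim follows.

A partition as in (b) therefore has at least $q/(2d^2)>\Gamma/(12d^2)$ members. □

PROOF OF THEOREM 3.1:

Given a minimal sequence of length $t$, append the negative of its sum. If $t+1>8\cdot1200^d\,\Gamma$, apply Lemma 3.3 with $\eta=1$. One of the two resulting sets avoids the appended vector. It is a proper subsequence of the original, because the other set contains an original term. This contradicts minimality.

For the lower bound, start with $w_1,\dots,w_{n-1}$ from Lemma 3.4. Their sum $-w_n$ lies in $K$. As long as some proper subsequence with at least two terms has its sum in $K$, replace it by that sum. The process ends with a minimal sequence. Each of its terms has the form $w(T)\in K$, where $T$ is a proper subset of $\{1,\dots,n-1\}$. Each such $T$ has at most $2d^2$ marked indices, so there are at least $q/(2d^2)>\Gamma/(12d^2)$ terms. □

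PROOF OF THEOREM 2.2:

Write $K=K_{\mathcal A}$ and $\Gamma=\Gamma(K)$.

*Upper bound.* Take a dilating coarsening with the least possible number of cells. By (2), the vectors $v(B)$ of its cells lie in $K$, and their sum is zero. Suppose that there are more than $8\cdot1200^d\,\Gamma$ cells. Lemma 3.3, with $\eta=1$, gives two disjoint unions, each of at least two cells, with $\|v\|<1/2$. One of them, say $U$, has $P(U)\le1/2$. By (2), $U$ dilates every $A\in\mathcal A$. Its cells can be merged, contrary to minimality.

*Lower bound.* Let $x_1,\dots,x_n\in L$ have sum zero. Using a linear right inverse of the map $m\mapsto(m(A))_{A\in\mathcal A}$, choose signed measures $m_i$ on $\Theta$ with

$$m_i(\Theta)=0,\qquad (m_i(A))_{A\in\mathcal A}=x_i,\qquad \textstyle\sum_im_i=0 .$$

Define

$$P(\theta,i)=\frac1{n|\Theta|}+\varepsilon\,m_i(\theta).$$

For all sufficiently small $\varepsilon$, this is a probability with $P(B_i)=1/n>\varepsilon$ and $P(A)=|A|/|\Theta|\in(\varepsilon,1-\varepsilon)$. Also $v(B_i)=x_i$.

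If $\Gamma>6000d^4$, use the vectors of Lemma 3.5. By (2), $\mathcal B$ dilates $\mathcal A$, and its coarsening number is at least $\Gamma/(12d^2)$. If $\Gamma\le6000d^4$, the choice $n=2$, $x_1=x_2=0$ gives $N(\mathcal A)\ge2$, which suffices. □

PROOF OF PROPOSITION 2.3:

Condition (1) is equivalent to

$$-\varepsilon P(A^c)P(B^c)<\operatorname{cov}(A,B)<\varepsilon P(A)P(B^c).$$

Define $v$ as in §2.1. If $B$ dilates every $A\in\mathcal A$, then $\|v(B)\|<1$. Conversely, $\|v(B)\|<\eta P(B^c)$ is sufficient for $B$ to dilate every $A\in\mathcal A$. Now repeat the proof of the upper bound in Theorem 2.2, applying Lemma 3.3 with the given $\eta$. □

PROOF OF COROLLARY 4.1:

Here $d=k$ and $K_{\mathcal A}=[-1,1]^k$. A matrix with independent random $\pm1$ entries has expected squared determinant $k!$. Together with Hadamard's inequality, this gives

$$\sqrt{k!}\le D([-1,1]^k)\le k^{k/2}. \tag{8}$$

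The cube has volume $2^k$. Apply Theorem 2.2. □

PROOF OF COROLLARY 4.2:

Let $\Theta=\{0,1,\dots,d\}$. Use the coordinates $x_a=m(\{a\})$ for $1\le a\le d$, so that $m(\{0\})=-\sum x_a$. Write $K=K_{\mathcal A_s}$.

If $x\in K$, the $s$ largest of the numbers $|x_a|$ have sum at most 2, as one sees by separating positive and negative coordinates. The remaining ones are each at most $2/s$. So $K\subset2(U_1+s^{-1}U_\infty)$, where $U_1$ and $U_\infty$ are the unit balls of $\ell_1^d$ and $\ell_\infty^d$. Splitting this set according to which coordinates exceed $2/s$ in absolute value gives

$$\operatorname{vol}K\le2^d\sum_{j=0}^d\binom dj\frac{2^j}{j!}\Big(\frac2s\Big)^{d-j}\le\Big(\frac8s\Big)^de^s\le\Big(\frac{8e}s\Big)^d .$$

The same inclusion bounds the Euclidean length of each point of $K$ by $2+2\sqrt d/s$. Hence $D(K)\le(2+2\sqrt d/s)^d$.

In the other direction, $K$ contains the coordinate vectors, so $D(K)\ge1$. For $y\in[-1,1]^d$, put $y_0=0$ and $x_a=(y_a-y_{a-1})/(2s)$. Every hypothesis, including $0$, then has $|m(\{a\})|\le1/s$, so $x\in K$. The map $y\mapsto x$ has determinant $(2s)^{-d}$. Hence $\operatorname{vol}K\ge s^{-d}$, and $D(K)\ge(2s)^{-d}\sqrt{d!}$ by (8).

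Thus $(\operatorname{vol}K)^{1/d}\asymp1/s$ and $D(K)^{1/d}\asymp\max\{1,\sqrt d/s\}$. Apply Theorem 2.2. □

PROOF OF COROLLARY 4.3:

The upper bound follows from Corollary 4.1 and the inequality $N(k,\varepsilon)<1/\varepsilon$.

For the lower bound, let $d$ be the largest integer with $d\le k$ and $24d^3d^{d/2}<1/\varepsilon$. Then $d\to\infty$, and by maximality

$$\frac d2\log d\ge(1-o(1))\min\Big\{\log\frac1\varepsilon,\ \frac k2\log k\Big\}.$$

By (8), the cube $[-1,1]^d$ has $\Gamma=d^{\,d/2-o(d)}$, so Lemma 3.5 applies for large $d$. It gives vectors $x_i=(x_{ij})_{j\le d}$, with $n\le12d^3d^{d/2}<1/(2\varepsilon)$.

Let the $n$ outcomes be equally likely, and let the coordinate events be conditionally independent given the outcome. Put $P(A_j|B_i)=1/2+\varepsilon nx_{ij}$ for $j\le d$, and $P(A_j|B_i)=1/2$ for $j>d$. These numbers lie in $(0,1)$. Also $P(B_i)>\varepsilon$, $P(A_j)=1/2$, and $v(B_i)=(x_i,0,\dots,0)$. By (2) and Lemma 3.5, the partition dilates all $k$ events and has coarsening number at least $\Gamma/(12d^2)=d^{\,d/2-o(d)}$. □
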